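# The Price of Quantal Response in Testable and Actionable Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

A calibration measure is *actionable* if it bounds the swap regret of the decision makers who use the predictions, and *testable* if it can be estimated from $T$ samples. Bairaktari, Hu, Nguyen and Ullman obtained both properties, with error $\tilde O(T^{-1/2})$ for all bounded tasks, by having decision makers round the predictions. They asked what quantal and other smoothed best responses can achieve in place of rounding.

We answer this question with matching bounds. Under quantal response, the optimal error is $\Theta((\log n)^{1/4}T^{-1/2})$ for tasks with $n$ actions and $\Theta(d^{1/4}T^{-1/2})$ for concave tasks in $d$ dimensions, in both cases capped at a constant. The lower bound holds for every calibration measure and every rule that chooses actions from their expected utilities. Hence no such rule can replace rounding on all tasks. The upper bound is attained by ordinary logit response and a new measure, Quantal Calibration Decision Loss (QCDL), which is continuous, consistent, and testable on every distribution. We also show that smoothing the prediction instead of the choice has optimal error $\Theta(\sqrt{\log T/T})$.

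## 1 Introduction

A grower who hears that frost is 49% likely will act much as she would at 51%. She does not round the forecast to a grid. She weighs her options and leans toward the better ones. Economists call this behavior *quantal response* [MP95], and a program that samples from a softmax behaves in the same way. How much data does it take to assure such a user that a forecaster is safe to follow?

### 1.1 Testable and actionable calibration

Let $\mathcal D$ be a distribution of prediction–outcome pairs $(p,y)\in[0,1]\times\{0,1\}$. It is *calibrated* if $\mathbb E[y\mid p]=p$. A *task* $Z=(A,U)$ consists of actions $A$ and a utility $U:A\times\{0,1\}\to[0,1]$. Write $U(a,p)=(1-p)U(a,0)+pU(a,1)$, and let the *best response* $r_Z^*(p)$ maximize $U(\cdot,p)$. A randomized response $r$ has swap regret
$$\mathsf{SR}_Z(r,\mathcal D)=\sup_{\sigma:A\to A}\mathbb E_{(p,y)\sim\mathcal D,\,a\sim r(p)}[U(\sigma(a),y)-U(a,y)].$$

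No testable measure bounds the swap regret of exact best responses on all tasks [RSB+25, BHNU26]. Bairaktari, Hu, Nguyen and Ullman [BHNU26] therefore let the designer of the measure specify the responses too. We state their question for a general class of tasks.

**Question 1** ([BHNU26]). For how small an $\varepsilon(T)>0$ are there a measure $\mathsf{CAL}_T$ and responses $r_{Z,\alpha}$ with the following properties?

1. **Actionability.** For every task $Z$ in the class and every $\alpha>0$, if $\mathsf{CAL}_T(\mathcal D)\le\alpha$ then $\mathsf{SR}_Z(r_{Z,\alpha},\mathcal D)\le\alpha$.
2. **Testability.** If $S$ is the empirical distribution of $T$ i.i.d. draws from a calibrated distribution, then $\mathbb E[\mathsf{CAL}_T(S)]\le\varepsilon(T)$.

Their Soft-Binned Calibration Decision Loss (SCDL) gives $\varepsilon(T)=O(T^{-1/2}\log T)$ for all tasks, using best responses to rounded predictions. They prove a lower bound of $\Omega(T^{-1/2})$. They leave open the power of quantal and other smoothed responses, which need no rounding [BHNU26, §1.5].

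### 1.2 The challenge of responding without rounding

We study two classes of tasks and assign each a *size* $L\ge1$.

- The class $\mathcal F_n$ contains the tasks with at most $n\ge2$ actions. Its size is $L=\log_2n$.
- The class $\mathcal C_d$ contains the tasks in which $A$ is a convex body of dimension at most $d$ and $U(\cdot,y)$ is continuous and concave. Its size is $L=d$.

The *logit response* $\ell_\eta$ at temperature $\eta$ has density proportional to $e^{U(a,p)/\eta}$ with respect to a base measure on $A$. The base measure is uniform unless stated otherwise. Logit response varies smoothly with $p$, but its action can still reveal much about $p$, as the following informal calculation shows.

**Example 1.** The grower has $d$ plots and decides which to cover. Her utility is the fraction of plots treated correctly. Under logit response she covers each plot independently, with log-odds $(2p-1)/(d\eta)$. Her randomization costs about $d\eta$ and matters in a window of that width around $p=1/2$. Within the window, the number of covered plots distinguishes about $\sqrt d$ forecasts. A swap function can exploit the sampling noise of each one separately, gaining about $d^{1/4}/\sqrt T$ when the window is narrow.

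One might hope to avoid this loss with another noise distribution, another regularizer, or a temperature tuned to the task. The next definition allows all of these. A *symmetry* of $A$ is a permutation if $A$ is finite, and an isometry of $A$ onto itself if $A$ is a convex body.

**Definition 1.1** (Quantal responses). A family $(r_{Z,\alpha})$ is *quantal* if it has at least one of the following properties.

- **Payoff-based.** The distribution $r_{Z,\alpha}(p)$ depends only on $\alpha$, $p$, $A$ and the expected utilities $U(\cdot,p)$.
- **Symmetric.** The distribution $r_{Z,\alpha}(p)$ is invariant under every symmetry of $A$ that preserves $U(\cdot,p)$.

A payoff-based rule may be discontinuous and may favor particular actions. A symmetric rule may depend on the entire task. On a finite task it need only give equal probabilities to actions of equal expected utility.

### 1.3 Our results: optimal rates for smoothed responses

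**Theorem 1.1.** On $\mathcal F_n$ or $\mathcal C_d$, the optimal error in Question 1 with quantal responses is
$$\Theta\big(\min\{1,\;L^{1/4}T^{-1/2}\}\big).$$
In particular, quantal responses for all finite tasks force $\varepsilon(T)=\Omega(1)$.

The lower bound is Theorem 8.1. For the upper bound we introduce a measure $\mathsf{QCDL}_L$, which does not depend on $T$ and has the following properties.

1. It is **actionable** for logit response (Theorem 4.1).
2. It is **continuous** in the predictions, with Hölder exponent $1/2$ (Theorem 5.1).
3. It is **consistent**, and so it vanishes exactly on calibrated distributions (Theorem 6.1).
4. It is **testable on every distribution**, with error $O(L^{1/4}T^{-1/2})$ (Theorem 7.1).

SCDL cannot play this role. An SCDL of at most $\alpha$ is compatible with logit swap regret $\Omega(\alpha^{2/3})$ at any temperature, even with two actions (Theorem A.1).

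The other standard way to smooth a best response is to apply it to a *perturbed prediction*, obtained by task-independent noise or rounding. Here the optimal error is $\Theta(\sqrt{\log T/T})$, and SCDL attains it (Theorem 9.1). Both extra factors disappear if logit response may use a base measure chosen for the task (Theorem 4.4).

**Table 1.** Optimal error in Question 1. Rates are capped at a constant.

| Responses | Tasks | Optimal $\varepsilon(T)$ |
|---|---|---|
| Exact best response [BHNU26] | all | $\Theta(1)$ |
| Quantal | $\mathcal F_n$ | $\Theta((\log n)^{1/4}T^{-1/2})$ |
| Quantal | $\mathcal C_d$ | $\Theta(d^{1/4}T^{-1/2})$ |
| Quantal | all finite | $\Theta(1)$ |
| Best response to a perturbed prediction | all | $\Theta((\log T)^{1/2}T^{-1/2})$ |
| Logit with a task-dependent base measure | all | $\Theta(T^{-1/2})$ |

As in Question 1, regret is averaged over the random actions before the swap function is chosen. We do not claim the additional guarantee for realized actions that [BHNU26] prove for SCDL. It cannot hold for logit response on a convex body, where all realized actions are distinct.

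### 1.4 Technical overview

**The lower bound.** We build a task in which about $\sqrt L$ nearby predictions favor different sets of actions. At each of these predictions, most actions *at every near-optimal utility level* belong to the favored set. A quantal rule can choose the level, but it cannot usefully choose within it. Its action therefore identifies the prediction with constant probability, and this exposes $\sqrt L$ separate sampling fluctuations to the swap function.

**Definition of QCDL.** Under logit response, the probability of any set of actions is $1/\eta$-Lipschitz in $p$. It cannot move that fast for long: its squared derivative integrates to $O(1/\eta)$. We use this constraint in place of bins.

**Definition 1.2** (QCDL). Let $W_\eta$ be the set of $1/\eta$-Lipschitz functions $w:[0,1]\to[-1,1]$ with $\int_0^1(w')^2\le2/\eta$. Define
$$f_{w,\mu}(p,y)=w(p)(y-p)-|w(p)|\,|p-\mu|,\qquad \mathsf Q_\eta(\mathcal D)=\sup_{w\in W_\eta,\ \mu\in[0,1]}\mathbb E_{\mathcal D}[f_{w,\mu}],$$
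$$\mathsf{QCDL}_L(\mathcal D)=\inf\{\alpha>0:\mathsf Q_{\alpha/L}(\mathcal D)\le\alpha\}.$$

The first term of $f_{w,\mu}$ is the gain from exploiting miscalibration. The second is the cost of changing a decision whose threshold is $\mu$. On a sample, one may take $\mu$ to be an observed prediction and $w$ to be linear between observations. Computing $\mathsf Q_\eta$ thus amounts to solving $T$ convex programs.

**Testability of QCDL.** Let $\eta=\alpha/L$. Within distance $t\alpha$ of $\mu$, a function in $W_\eta$ has variation $O(\sqrt{Lt})$. Beyond that distance, a near-optimal $w$ has $L^1$ mass $O(1/t)$. Mass decreases faster than variation increases, so the estimation errors at successive distances form a geometric series. This is why no factor of $\log T$ appears.

### 1.5 Related work

The closest work is [BHNU26], which builds on the question of Rossellini et al. [RSB+25] and the Calibration Decision Loss of Hu and Wu [HW24]. We borrow the idea of balancing an error against its smoothing scale from [BGHN23, BN24, BHNU26]. Our reduction to thresholds adapts the V-shaped decomposition used in [KLST23, HW24]. Test functions of bounded Sobolev norm appear in kernel calibration errors [KSJ18, BGHN23], without our threshold penalty.

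Roth and Shi [RS24] construct online forecasts for agents who use logit response, relying on its Lipschitz continuity. Rivkin et al. [RDK+26] improve their high-dimensional rates for exact best responses, with polynomial dependence on the number of actions. Noisy predictions are studied in [HWY25, GSTT26], where regret scales with the square root of the smooth calibration error. Fishelson et al. [FKO+25] discretize the action set to suit the task, an idea we use in Theorem 4.4.

Epasto et al. [EMMZ20] prove optimal tradeoffs between the accuracy and the Lipschitz constant of a softmax. Our lower bound needs a different fact, namely many distinguishable outputs along one line of payoff vectors. Our finite example uses duplicated actions, whose effect on choice probabilities goes back to Debreu [Deb60]. Our convex example is a linear task on a Euclidean ball.

### 1.6 Paper organization

Section 2 fixes notation. Sections 3–7 establish the properties of QCDL. Section 8 proves the lower bound for quantal responses, and Section 9 treats perturbed predictions. Appendix A shows that SCDL is not actionable for logit response.

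## 2 Preliminaries

All maps are assumed measurable, best responses are assumed to exist, and asymptotic notation hides only absolute constants. We identify a sample with its empirical distribution and write $Pf$ for $\mathbb E_P[f]$. For a task, define
$$v(a)=U(a,1)-U(a,0),\qquad\phi(p)=\max_aU(a,p),\qquad\Delta(a,p)=\phi(p)-U(a,p).$$
We call $v(a)\in[-1,1]$ the *slope* of $a$. The *gap* of a response is $\mathrm{gap}(r)=\sup_p\mathbb E_{a\sim r(p)}\Delta(a,p)$.

**Definition 2.1** ([KF08, BGHN23]). The smooth calibration error $\mathsf{smCE}(\mathcal D)$ is the supremum of $\mathbb E[u(p)(y-p)]$ over 1-Lipschitz $u:[0,1]\to[-1,1]$. The lower distance to calibration $\mathsf{DistCal}(\mathcal D)$ is the infimum of $\mathbb E|p-p'|$ over triples $(p,p',y)$ with $(p,y)\sim\mathcal D$ and $(p',y)$ calibrated.

**Theorem 2.1** ([BGHN23]). $\frac12\mathsf{DistCal}\le\mathsf{smCE}\le2\,\mathsf{DistCal}$.

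**Definition 2.2** ([BHNU26]). For $j=0,\dots,m$, let $\psi_j(p)=(1-|mp-j|)_+$, $\pi_j=\mathbb E\psi_j(p)$ and $\pi_jq_j=\mathbb E[\psi_j(p)y]$. Then
$$\mathsf{SCDL}_m=\max_{0\le i\le m}\Big(\sum_{j\le i}\pi_j\big(q_j-\tfrac{i+1}m\big)_++\sum_{j>i}\pi_j\big(\tfrac im-q_j\big)_+\Big),$$
and $\mathsf{SCDL}=\inf_{m=2,4,8,\dots}\max\{\mathsf{SCDL}_m,1/m\}$.

**Theorem 2.2** ([LLS01]; see also [HS11, Theorem 2.11]). There is a constant $C_0$ such that the following holds. Let $\mathcal H$ be a family of sets of VC dimension at most $V$, and let $\lambda,\rho,\delta\in(0,1/2]$. Let $S$ consist of
$$T\ge \frac{C_0}{\lambda^2\rho}\Big(V\log\frac1\rho+\log\frac1\delta\Big)$$
i.i.d. draws from $\mathcal D$. With probability at least $1-\delta$, every $H\in\mathcal H$ satisfies
$$|S(H)-\mathcal D(H)|\le\lambda\,(S(H)+\mathcal D(H)+\rho).$$

## 3 Basic Properties of QCDL

**Lemma 3.1.** The function $\eta\mapsto\mathsf Q_\eta(\mathcal D)$ is continuous and nonincreasing, with values in $[0,1]$. For $\alpha>0$,
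$$\mathsf{QCDL}_L(\mathcal D)\le\alpha\iff\mathsf Q_{\alpha/L}(\mathcal D)\le\alpha,$$
and equality on the left implies equality on the right. In particular, $\mathsf{QCDL}_L\le1$.

*Proof.* We have $0\in W_\eta$ and $f_{w,\mu}\le1$. For $\eta\le\eta'$ we have $W_{\eta'}\subseteq W_\eta$ and $(\eta/\eta')W_\eta\subseteq W_{\eta'}$. Since $f_{w,\mu}$ is positively homogeneous in $w$, it follows that $\mathsf Q_{\eta'}\le\mathsf Q_\eta\le(\eta'/\eta)\mathsf Q_{\eta'}$. Hence $\mathsf Q_{\alpha/L}-\alpha$ is continuous and strictly decreasing in $\alpha$, which gives the remaining claims. ∎

We will also use two immediate bounds, the second holding for almost every $p$:
$$|f_{w,\mu}|\le2|w|,\qquad|\partial_pf_{w,\mu}|\le2|w'|+2.\tag{1}$$

The next lemma says that a good test function has little mass far from its threshold.

**Lemma 3.2.** For every distribution $P$, every $w\in W_\eta$, $\mu\in[0,1]$ and $x\ge\eta$,
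$$x\cdot P\big[|w(p)|\,\mathbb I[|p-\mu|\ge2x]\big]\le6\,\mathsf Q_\eta(P)-Pf_{w,\mu}.$$

*Proof.* Let $\gamma_\pm(p)=\min\{1,(\pm(p-\mu)/x-1)_+\}$ and $\gamma_0=1-\gamma_+-\gamma_-$. Where $\gamma_\pm>0$, we have $|p-\mu|=|p-(\mu\pm x)|+x$. Therefore
$$f_{w,\mu}=f_{w\gamma_0,\mu}+f_{w\gamma_+,\mu+x}+f_{w\gamma_-,\mu-x}-x|w|(\gamma_++\gamma_-).$$
If $\mu\pm x\notin[0,1]$, the corresponding term vanishes.

Each of the three functions $\gamma$ takes values in $[0,1]$ and belongs to $W_\eta$. By the product rule, $w\gamma/2\in W_\eta$. So each of the first three terms has expectation at most $2\mathsf Q_\eta(P)$. Finally, $\gamma_++\gamma_-=1$ when $|p-\mu|\ge2x$. ∎

## 4 Actionability of QCDL

**Theorem 4.1** (QCDL is actionable). Let $Z$ belong to $\mathcal F_n$ or $\mathcal C_d$, of size $L$, and let $\alpha>0$. If $\mathsf{QCDL}_L(\mathcal D)\le\alpha$, then $\mathsf{SR}_Z(\ell_{\alpha/L},\mathcal D)\le4\alpha$.

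The proof uses two lemmas.

**Lemma 4.2.** For every task and every base probability measure,
$$\mathsf{SR}_Z(\ell_\eta,\mathcal D)\le2\,\mathrm{gap}(\ell_\eta)+2\,\mathsf Q_\eta(\mathcal D).$$

*Proof.* For $s\in[-1,1]$, let $\phi^*(s)=\max_{x\in[0,1]}(sx-\phi(x))$, and let $\mu(s)$ be the smallest maximizer. The function $H_p(s)=\phi(p)+\phi^*(s)-sp$ is nonnegative, convex and Lipschitz. Its derivative is $\mu(s)-p$ almost everywhere. Since $\phi(x)\ge U(a,p)+v(a)(x-p)$ for all $x$, we have $H_p(v(a))\le\Delta(a,p)$.

Fix a swap function $\sigma$, and put $\chi_s(a)=\mathbb I[v(\sigma(a))>s]-\mathbb I[v(a)>s]$. The variation of a nonnegative convex function on an interval is at most the sum of its endpoint values. Applying this to $H_p$ between $v(a)$ and $v(\sigma(a))$ gives
$$\int_{-1}^1|\chi_s(a)|\,|p-\mu(s)|\,ds\le\Delta(a,p)+\Delta(\sigma(a),p).$$
Consequently,
$$\begin{aligned}U(\sigma(a),y)-U(a,y)&=\Delta(a,p)-\Delta(\sigma(a),p)+(v(\sigma(a))-v(a))(y-p)\\&\le2\Delta(a,p)+\int_{-1}^1\big(\chi_s(a)(y-p)-|\chi_s(a)|\,|p-\mu(s)|\big)\,ds.\end{aligned}$$
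Let $w_s(p)=\mathbb E_{a\sim\ell_\eta(p)}\chi_s(a)$. Since $\mathbb E_a|\chi_s(a)|\ge|w_s(p)|$, the expected gain of $\sigma$ is at most
$$2\,\mathrm{gap}(\ell_\eta)+\int_{-1}^1\mathcal Df_{w_s,\mu(s)}\,ds.$$

It remains to show that $w_s\in W_\eta$. Let $\bar v(p)=\mathbb E_{a\sim\ell_\eta(p)}v(a)$. Differentiating the logit density gives
$$w_s'(p)=\mathrm{Cov}(\chi_s,v)/\eta,\qquad\bar v'(p)=\mathrm{Var}(v)/\eta,$$
with moments taken under $\ell_\eta(p)$. By Cauchy–Schwarz, $(w_s')^2\le\mathrm{Var}(v)/\eta^2$. Hence $|w_s'|\le1/\eta$ and
$$\int_0^1(w_s')^2\le\frac{\bar v(1)-\bar v(0)}\eta\le\frac2\eta.\qquad∎$$

The second lemma is standard; see [KV06] for linear utilities on a convex body.

**Lemma 4.3.** On $\mathcal F_n$ and $\mathcal C_d$, we have $\mathrm{gap}(\ell_\eta)\le L\eta$.

*Proof.* On a finite set, $\ell_\eta(p)$ maximizes expected utility plus $\eta$ times entropy. Its gap is therefore at most $\eta\ln n\le L\eta$.

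On a convex body of dimension $d'\le d$, fix $p$ and let $N(b)=\int_Ae^{-b\Delta(a,p)}da$. For a best response $a^*$ and $t\in(0,1)$, convexity gives $\Delta(a^*+t(a-a^*),p)\le t\Delta(a,p)$. A change of variables yields $N(b/t)\ge t^{d'}N(b)$. So $b^{d'}N(b)$ is nondecreasing. Its logarithmic derivative at $b=1/\eta$ is $d'\eta-\mathbb E_{a\sim\ell_\eta(p)}\Delta(a,p)$, which is thus nonnegative. ∎

*Proof of Theorem 4.1.* Apply Lemma 4.2 with $\eta=\alpha/L$. The gap is at most $\alpha$ by Lemma 4.3, and $\mathsf Q_\eta(\mathcal D)\le\alpha$ by Lemma 3.1. ∎

The size $L$ enters only through the gap. A base measure chosen for the task removes it, although the resulting response is neither payoff-based nor symmetric.

**Theorem 4.4.** For every task and every $\eta>0$, there is a finitely supported base measure such that $\mathsf{QCDL}_1(\mathcal D)\le\eta$ implies $\mathsf{SR}_Z(\ell_\eta,\mathcal D)\le58\eta$.

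*Proof.* The relatively open intervals $I_x=\{p:\Delta(r_Z^*(x),p)<\eta\}$ cover $[0,1]$. Take a minimal finite subcover, indexed by $x_1<\dots<x_m$. No point lies in three of its intervals. Use the uniform measure on the actions $a_i=r_Z^*(x_i)$.

The slopes $v(a_i)$ are nondecreasing. Hence for $i<j$ and $p\le x_i$,
$$\Delta(a_j,p)-\Delta(a_i,p)\ge\Delta(a_j,x_i)\ge0.\tag{2}$$
In particular, $\Delta(a_{i+1},x_i)\le\Delta(a_{i+2},x_i)$. As $x_i$ does not lie in three intervals, $\Delta(a_{i+2},x_i)\ge\eta$.

Fix $p$. By (2), the values $\Delta(a_i,p)$ are $\eta$-separated among indices of one parity with $x_i\ge p$. The same holds for $x_i<p$. So each interval $[t\eta,(t+1)\eta)$ contains at most four of these values, and at least one value is below $\eta$. Therefore
$$\mathrm{gap}(\ell_\eta)\le e\sum_{t\ge0}4(t+1)\eta e^{-t}\le28\eta.$$
Lemmas 4.2 and 3.1 finish the proof. ∎

## 5 Continuity of QCDL

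**Theorem 5.1.** Let $(p_1,p_2,y)$ be jointly distributed, and let $\mathcal D_i$ be the law of $(p_i,y)$. Then
$$|\mathsf{QCDL}_L(\mathcal D_1)-\mathsf{QCDL}_L(\mathcal D_2)|\le2\sqrt{L\,\mathbb E|p_1-p_2|}.$$

*Proof.* Let $\alpha_i=\mathsf{QCDL}_L(\mathcal D_i)$, and assume $\alpha_1<\alpha_2$. Put $\eta=\alpha_2/L\le1$. Lemma 3.1 gives $\mathsf Q_\eta(\mathcal D_2)=\alpha_2$ and $\mathsf Q_\eta(\mathcal D_1)\le\alpha_1$. By (1), every $f_{w,\mu}$ with $w\in W_\eta$ is $4/\eta$-Lipschitz in $p$. Hence
$$(\alpha_2-\alpha_1)^2\le\alpha_2(\alpha_2-\alpha_1)\le4L\,\mathbb E|p_1-p_2|.\qquad∎$$

## 6 Quadratic Relationship between QCDL and the Distance to Calibration

**Theorem 6.1.** For every $\mathcal D$,
$$\mathsf{DistCal}(\mathcal D)^2/32\le\mathsf{QCDL}_L(\mathcal D)\le2\sqrt{L\,\mathsf{DistCal}(\mathcal D)}.$$

*Proof.* A calibrated distribution has $\mathsf Q_\eta=0$ for all $\eta$, so the upper bound follows from Theorem 5.1.

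For the lower bound, let $u:[0,1]\to[-1,1]$ be 1-Lipschitz with $s=\mathbb E[u(p)(y-p)]>0$. Put $m=\lceil2/s\rceil$, so that $3\le m+1\le4/s$. The functions $\psi_j$ of Definition 2.2 sum to one, and so
$$\sum_{j=0}^m\mathcal Df_{u\psi_j,\,j/m}\ge s-1/m\ge s/2.$$
Some term is therefore at least $s^2/8$.

Each $u\psi_j$ is $(m+1)$-Lipschitz and is supported on an interval of length at most $2/m$. Its squared derivative integrates to at most $3(m+1)\le12/s$. So it lies in $W_\eta$ for all $\eta\le s/6$. Thus $\mathsf Q_{\alpha/L}(\mathcal D)>\alpha$ whenever $\alpha<s^2/8$. This gives $\mathsf{QCDL}_L\ge\mathsf{smCE}^2/8$, and Theorem 2.1 completes the proof. ∎

## 7 Testability of QCDL

**Theorem 7.1** (QCDL is testable). Let $S$ consist of $T$ i.i.d. draws from any distribution $\mathcal D$, and let $\delta\in(0,1/2]$. With probability at least $1-\delta$,
$$|\mathsf{QCDL}_L(S)-\mathsf{QCDL}_L(\mathcal D)|=O\left(\sqrt{\frac{\sqrt L+\log(1/\delta)}T}\right).$$
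In particular, the expected error is $O(L^{1/4}T^{-1/2})$.

By Theorems 4.1 and 7.1, the measure $4\,\mathsf{QCDL}_L$ gives the upper bound in Theorem 1.1. Likewise, $58\,\mathsf{QCDL}_1$ gives the last row of Table 1, matching the lower bound of [BHNU26].

We first extend Theorem 2.2 from sets to functions of bounded variation.

**Lemma 7.2.** Let $N$ be a positive integer and let $\lambda,\rho,\delta\in(0,1/2]$. Let $S$ consist of
$$T\ge\frac{C_0}{\lambda^2\rho}\Big(2N\log\frac1\rho+\log\frac1\delta\Big)$$
i.i.d. draws from a distribution $\mathcal D$ on $\mathbb R$. With probability at least $1-\delta$, every compactly supported, piecewise Lipschitz $F:\mathbb R\to[-2,2]$ of total variation at most $N$ satisfies
$$|SF-\mathcal DF|\le4\lambda P|F|+10\lambda\rho\qquad\text{for both }P\in\{S,\mathcal D\}.$$

*Proof.* Apply Theorem 2.2 to unions of at most $N$ intervals, which have VC dimension $2N$. Since $\lambda\le1/2$, its conclusion implies
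$$|S(H)-\mathcal D(H)|\le4\lambda P(H)+2\lambda\rho.$$
A union of $m$ intervals splits into at most $1+m/N$ disjoint sets of this kind. So it satisfies the same bound with last term $2\lambda\rho(1+m/N)$.

Apply this to $\{F>t\}$ and $\{F<-t\}$, and integrate over $t\in(0,2)$. By the coarea formula, the total number of component intervals of these two sets integrates to at most $N$. The result is $4\lambda P|F|+2\lambda\rho(4+1)$. ∎

**Lemma 7.3.** Let $\epsilon=C_1\sqrt{(\sqrt L+\log(1/\delta))/T}$ for a sufficiently large constant $C_1$, and fix $\alpha\in[22\epsilon,1]$. With probability at least $1-\delta$, for both orderings $(P,P')$ of $S$ and $\mathcal D$,
$$\mathsf{QCDL}_L(P)\le\alpha\implies\mathsf{QCDL}_L(P')\le\alpha+120\epsilon.$$

*Proof.* Let $k$ range over $0$ and the positive integers with $2\cdot16^k\alpha\le1$. Identify $(p,y)$ with $p+2y\in\mathbb R$. Apply Lemma 7.2 with
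$$N_k=\lceil68\cdot4^k\sqrt L\rceil,\qquad\lambda_k=10^k\epsilon,\qquad\rho_k=16^{-k}/2,\qquad\delta_k=\delta/2^{k+1}.$$
Our range of $k$ ensures $\lambda_k\le1/2$. The sample size condition holds for large $C_1$, because
$$T\lambda_k^2\rho_k=\tfrac12C_1^2\,(25/4)^k\big(\sqrt L+\log(1/\delta)\big),$$
whereas $2N_k\log(1/\rho_k)+\log(1/\delta_k)=O((k+1)4^k\sqrt L+\log(1/\delta))$. With probability at least $1-\delta$, the conclusion holds for all $k$. Assume that it does.

Let $\eta=\alpha/L$, and suppose $\mathsf Q_\eta(P)\le\alpha$. Fix $f=f_{w,\mu}$ with $w\in W_\eta$, and write $Pf=\alpha-G$ with $G\ge0$. Partition $[0,1]$ into
$$R_0=\{|p-\mu|<32\alpha\},\qquad R_k=\{2\cdot16^k\alpha\le|p-\mu|<2\cdot16^{k+1}\alpha\}\quad(k\ge1).$$
Let $F_k=f\cdot\mathbb I[p\in R_k]$, extended by zero to $\mathbb R$.

We first bound the variation of $F_k$. The set $R_k$ consists of at most two intervals, of total length at most $64\cdot16^k\alpha$. By Cauchy–Schwarz,
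$$\int_{R_k}|w'|\le\sqrt{64\cdot16^k\alpha\cdot2/\eta}\le12\cdot4^k\sqrt L.$$
For each $y$ there are at most four jumps, each of size at most 2. By (1), the variation is at most $2(24\cdot4^k\sqrt L+2+8)\le N_k$.

Next we bound the mass of $F_k$. For $k\ge1$, Lemma 3.2 with $x=16^k\alpha$, together with (1), gives
$$P|F_k|\le2\cdot16^{-k}(5+G/\alpha).$$
This bound is trivial for $k=0$.

Summing the conclusions of Lemma 7.2 over $k$,
$$P'f-Pf\le\sum_{k\ge0}\epsilon\Big(\frac{10}{16}\Big)^k\Big(45+\frac{8G}\alpha\Big)=120\epsilon+\frac{64\epsilon}{3\alpha}G\le120\epsilon+G.$$
Hence $P'f\le\alpha+120\epsilon$ for every such $f$, and so $\mathsf Q_\eta(P')\le\alpha+120\epsilon$. Increasing $\eta$ to $(\alpha+120\epsilon)/L$ preserves this bound. Lemma 3.1 finishes the proof. ∎

*Proof of Theorem 7.1.* Let $\alpha^*=\mathsf{QCDL}_L(\mathcal D)$. Lemma 7.3 with $\alpha=\alpha^*+22\epsilon$ gives $\mathsf{QCDL}_L(S)\le\alpha^*+142\epsilon$. This is trivial if $\alpha>1$.

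Now take $\alpha=\alpha^*-121\epsilon$. If $\alpha<22\epsilon$, then $\alpha^*<143\epsilon$. Otherwise the lemma gives $\mathsf{QCDL}_L(S)>\alpha$, since the contrary would imply $\alpha^*\le\alpha^*-\epsilon$.

So the error is at most $143\epsilon$ with probability at least $1-2\delta$. Replace $\delta$ by $\delta/2$, and integrate the tail to bound the expectation. ∎

## 8 Lower Bound

**Theorem 8.1.** Every solution to Question 1 on $\mathcal F_n$ or $\mathcal C_d$ with quantal responses has $\varepsilon(T)=\Omega(\min\{1,L^{1/4}T^{-1/2}\})$.

We use three lemmas. The first two hold for arbitrary responses.

**Lemma 8.2.** Consider a solution to Question 1 on $\mathcal F_n$, on $\mathcal C_d$, or on all tasks. Put $\alpha=8\varepsilon(T)$ and $\beta=\alpha+2/\sqrt T$. Then $\beta=O(\varepsilon(T))$. Moreover, for every task in the class and a sample $S$ from any calibrated distribution,
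$$\mathbb E\,\mathsf{SR}_Z(r_{Z,\alpha},S)\le\beta\qquad\text{and}\qquad\mathrm{gap}(r_{Z,\alpha})\le\beta.$$

*Proof.* Let $X=\mathsf{SR}_Z(r_{Z,\alpha},S)$. By Markov's inequality and actionability, $X\le\alpha$ with probability at least $7/8$. Changing one sample point changes $X$ by at most $2/T$, so the Efron–Stein inequality gives $\mathrm{Var}(X)\le1/T$. Thus $X\ge\mathbb EX-2/\sqrt T$ with probability at least $3/4$. The two events intersect, so $\mathbb EX\le\beta$.

For the gap, take a constant prediction $p$ and swap every action to $r_Z^*(p)$. The expected gain is $\mathbb E_{a\sim r_{Z,\alpha}(p)}\Delta(a,p)$, and it is at most $\mathbb EX$.

It remains to show $\alpha=\Omega(T^{-1/2})$, for which we follow [BHNU26]. Take $U(a,y)=\frac12+\frac a2(y-\frac12)$ on $\{-1,1\}$ or $[-1,1]$, with constant prediction $1/2$. Without loss of generality, the mean action is nonpositive. With probability at least $1/4$, the mean outcome is $1/2+\Omega(T^{-1/2})$, and swapping to action $1$ gains $\Omega(T^{-1/2})$. This event also intersects $\{X\le\alpha\}$. ∎

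The second lemma turns information about the prediction into swap regret.

**Lemma 8.3.** Let $\mathcal D$ be calibrated, with $\Pr[p=p_j]=\pi_j\ge1/T$ for distinct points $p_j\in[1/4,3/4]$. Let $Z$ have actions $a_\pm$ of slopes $\pm1/2$. Suppose there are disjoint sets $A_j\subseteq A$ with $r(p_j)(A_j)\ge1/4$. Then
$$\mathbb E\,\mathsf{SR}_Z(r,S)\ge\frac1{56}\sum_j\sqrt{\frac{\pi_j}T}-\mathbb E_{\mathcal D}\sup_a\Delta(a,p).$$

*Proof.* Put $\xi_j=\frac1T\sum_tr(p_t)(A_j)\,(y_t-p_t)$. Let $\sigma$ send $A_j$ to $a_+$ if $\xi_j\ge0$ and to $a_-$ otherwise. Let it fix all other actions. We have
$$U(\sigma(a),y)-U(a,y)\ge(v(\sigma(a))-v(a))(y-p)-\sup_b\Delta(b,p).$$
Averaged over $S$ and $r$, the first term on the right equals
$$\frac12\sum_j|\xi_j|-\frac1T\sum_t(y_t-p_t)\,\mathbb E_{a\sim r(p_t)}\big[v(a)\,\mathbb I[a\in\textstyle\bigcup_jA_j]\big].$$
The second sum has mean zero by calibration. So it suffices to show $\mathbb E|\xi_j|\ge\frac1{28}\sqrt{\pi_j/T}$.

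Let $M=\sum_t\mathbb I[p_t=p_j](y_t-p_t)$. Condition on all predictions and on the outcomes with $p_t=p_j$. Jensen's inequality gives $\mathbb E|\xi_j|\ge\mathbb E|M|/(4T)$. Now
$$s^2:=\mathbb EM^2\ge\tfrac3{16}T\pi_j\ge\tfrac3{16},\qquad\mathbb EM^4\le3s^4+s^2\le9s^4.$$
By Hölder's inequality, $\mathbb E|M|\ge s^3/(\mathbb EM^4)^{1/2}\ge s/3\ge\frac17\sqrt{T\pi_j}$. ∎

The third lemma constructs tasks on which every accurate symmetric response reveals the prediction.

**Lemma 8.4.** Let $h\in(0,1/4]$, and let $k\ge1$ be an integer with $122k^2\le L$. The class contains a task with actions of slopes $\pm1/2$, together with distinct predictions $p_{-k},\dots,p_k\in[1/4,3/4]$ and disjoint action sets $A_{-k},\dots,A_k$, such that:

1. $\Delta(a,p_l)\le2h$ for all $a$ and $l$;
2. every symmetric response with gap at most $h/8$ satisfies $r(p_l)(A_l)\ge1/4$ for all $l$.

*Proof.* In both constructions we use Markov's inequality: such a response has $\Delta(a,p_l)\le h/4$ with probability at least $1/2$.

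**Finite tasks.** For integers $|j|\le k$ and $0\le i\le k^2$, create $4^i$ actions of type $(j,i)$, each with utility
$$U(a,y)=\frac12+\frac j{2k}\Big(y-\frac12\Big)-\frac h{4k^2}(j^2+i)\in[0,1].$$
The number of actions is at most $(2k+1)4^{k^2+1}/3\le16^{k^2}\le n$. Let $A_j$ contain the actions with first index $j$, and let $p_l=1/2+lh/k$. An action of type $(j,i)$ has
$$\Delta(a,p_l)=\frac h{4k^2}\big((j-l)^2+i\big)\le2h.$$

Fix $l$, and call $g=(j-l)^2+i$ the *level* of the action. With probability at least $1/2$, the response chooses a level $g\le k^2$. This level contains $4^g$ actions of $A_l$ and at most
$$2\sum_{s\ge1}4^{g-s^2}\le\tfrac23\cdot4^g$$
other actions. A symmetric response is uniform within each level. Hence $r(p_l)(A_l)\ge\frac12\cdot\frac35\ge\frac14$.

**Convex tasks.** Let $A$ be the unit ball of $\mathbb R^d$, with
$$U(a,y)=\frac12+\frac12\Big(ha_1+\Big(y-\frac12\Big)a_2\Big)\in[0,1].$$
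The slope of $a$ is $a_2/2$. Put $\theta_l=\pi l/(4k)$ and $p_l=1/2+h\tan\theta_l$. Let $e_l$ and $e_l^\perp$ be the unit vectors at angles $\theta_l$ and $\theta_l+\pi/2$ in the plane of the first two coordinates. Then
$$\Delta(a,p_l)=\frac h{2\cos\theta_l}\big(1-\langle a,e_l\rangle\big)\le2h.$$
Let $A_l$ contain the actions whose projection to this plane is nonzero and makes an angle less than $\pi/(8k)$ with $e_l$. These sets are disjoint.

Under $r(p_l)$, we have $\langle a,e_l\rangle\ge1/2$ with probability at least $1/2$. The distribution is invariant under all orthogonal maps fixing $e_l$, so
$$\mathbb E\langle a,e_l^\perp\rangle^2\le\frac1{d-1}\le\frac1{121k^2}.$$
Hence $|\langle a,e_l^\perp\rangle|\le2/(11k)$ with probability at least $3/4$. Both events hold with probability at least $1/4$. When they do, the angle is at most $4/(11k)<\pi/(8k)$. ∎

*Proof of Theorem 8.1.* We first turn a payoff-based solution into a symmetric one. Given a task $Z$, draw $g$ from the Haar probability measure on the compact group of symmetries of $A$. Let $Z_g$ have utility $U(g(a),y)$; this task is in the same class. Let $r^g(p)$ be the law of $g(a)$ for $a\sim r_{Z_g,\alpha}(p)$. Then
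$$\mathsf{SR}_Z(r^g,\mathcal D)=\mathsf{SR}_{Z_g}(r_{Z_g,\alpha},\mathcal D).$$
Swap regret is convex in the response. So $\bar r=\mathbb E_g\,r^g$ has swap regret at most $\alpha$ whenever $\mathsf{CAL}_T(\mathcal D)\le\alpha$.

Suppose a symmetry $g'$ preserves $U(\cdot,p)$. Then $Z_{g'g}$ and $Z_g$ have the same expected utilities at $p$, so they receive the same response there. Thus $r^{g'g}(p)$ is the image of $r^g(p)$ under $g'$. Since $g'g$ has the same law as $g$, the response $\bar r$ is symmetric.

We may therefore assume that the solution is symmetric. Take $\beta$ from Lemma 8.2 and set $h=8\beta$. If $h>1/4$, then $\varepsilon(T)=\Omega(1)$ and we are done.

Otherwise, let $k\ge0$ be the largest integer with $122k^2\le L$ and $2k+1\le T$. Then $2k+1=\Omega(\min\{\sqrt L,T\})$, so it suffices to show $\beta=\Omega(\sqrt{(2k+1)/T})$. This is immediate if $k=0$. If $k\ge1$, use the task of Lemma 8.4 and the calibrated distribution that is uniform on its predictions. Lemmas 8.2 and 8.3 give
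$$\beta\ge\frac1{56}\sqrt{\frac{2k+1}T}-16\beta.\qquad∎$$

## 9 The Optimal Rate for Perturbed Predictions

**Theorem 9.1.** Let $T\ge2$. Suppose a solution to Question 1 on all tasks has $r_{Z,\alpha}=r_Z^*\circ\tau_\alpha$, where $\tau_\alpha$ is a randomized map of $[0,1]$ to itself that does not depend on $Z$. Then $\varepsilon(T)=\Omega(\sqrt{\log T/T})$.

Conversely, $\mathbb E\,\mathsf{SCDL}(S)=O(\sqrt{\log T/T})$ for a sample from any calibrated distribution.

The two bounds match, because $4\,\mathsf{SCDL}$ is actionable with responses of this form [BHNU26].

*Proof of the lower bound.* Take $\alpha,\beta$ from Lemma 8.2, and set $h=4\beta\ge8/\sqrt T$. We may assume that $T$ is large and $h\le T^{-1/4}$. Put $\kappa=1/400$ and $J=\lfloor\kappa/h\rfloor$. For $1\le j\le J$, let
$$p_j=\frac12+3jh,\qquad\pi_j=\frac{\kappa^2}{Tj^2h^2}\ge\frac1T,\qquad A_j=[p_j-h,\,p_j+h].$$
The $\pi_j$ sum to less than one. Let $\mathcal D$ be calibrated, with these masses and the remaining mass at $1/2$.

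Consider the task $U(a,y)=\frac12+\frac a2(y-p_j-h)$ on $\{-1,1\}$. Its gap bound at $p_j$ gives $h\Pr[\tau_\alpha(p_j)>p_j+h]\le\beta$. The same argument applies on the left. Hence $\Pr[\tau_\alpha(p_j)\in A_j]\ge1/2$.

Now take $A=[0,1]$ and $U(a,y)=\phi(a)+\phi'(a)(y-a)\in[0,1]$, where
$$\phi(x)=\tfrac12+\tfrac{1-h}2\big|x-\tfrac12\big|+\tfrac h2\big(x-\tfrac12\big)^2,\qquad\phi'(\tfrac12):=0.$$
By strict convexity, the best response is the identity. Actions $0$ and $1$ have slopes $-1/2$ and $1/2$, and $\Delta(a,p)\le h+|p-\frac12|$. Lemmas 8.2 and 8.3 give
$$\beta\ge\sum_{j=1}^J\frac{\kappa/56-3\kappa^2}{Tjh}-h\ge\frac{\kappa\ln J}{100\,Th}-h.$$
Since $\ln J=\Omega(\log T)$, we get $h^2=\Omega(\log T/T)$. ∎

*Proof of the upper bound.* Apply Definition 2.2 to $S$. Put $\xi_j=\mathbb E_S[\psi_j(p)(y-p)]$ and $Y_j=T\xi_j^2/\pi_j$, with $Y_j=0$ if $\pi_j=0$. At threshold $i$, the contribution of bin $j$ is at most
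$$\Big(|\xi_j|-\frac{\pi_j(|i-j|-1)}m\Big)_+\le\frac{2\pi_j}m+\frac m{4T}\cdot\frac{Y_j}{|i-j|+1},$$
where we used $(x-b)_+\le x^2/(4b)$. Thus, with $c_{ij}=1/(|i-j|+1)$,
$$\mathsf{SCDL}_m(S)\le\frac2m+\frac m{4T}\max_i\sum_jc_{ij}Y_j.$$

Condition on the predictions. By Hoeffding's lemma, $\xi_j$ is sub-Gaussian with variance proxy $\pi_j/(4T)$, so $\mathbb Ee^{Y_j}\le\sqrt2$. The $Y_j$ with $j$ even depend on disjoint sets of outcomes and are therefore independent. Since $c_{ij}\le1$, Jensen's inequality gives
$$\mathbb E\exp\Big(\sum_{j\text{ even}}c_{ij}Y_j\Big)\le2^{\sum_jc_{ij}/2}=m^{O(1)}.$$
Summing over $i$ and taking logarithms shows that $\mathbb E\max_i\sum_{j\text{ even}}c_{ij}Y_j=O(\log m)$. The same holds for odd $j$. Hence $\mathbb E\,\mathsf{SCDL}(S)=O(1/m+m\log m/T)$ for every power of two $m\ge2$. Take $m=\Theta(\sqrt{T/\log T})$. ∎

## A Power-2/3 Gap between SCDL and the Swap Regret of Logit Response

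**Theorem A.1.** Let $A=\{0,1\}$, $U(0,y)=1/3$ and $U(1,y)=y$. For every sufficiently large power of two $m$ and every $\eta>0$, some $\mathcal D$ has $\mathsf{SCDL}(\mathcal D)\le1/m$ and $\mathsf{SR}_Z(\ell_\eta,\mathcal D)=\Omega(m^{-2/3})$.

*Proof.* Action $1$ has probability $r(p)=s((p-1/3)/\eta)$, where $s(z)=1/(1+e^{-z})$.

Suppose $x\in[1/4,3/4]$ and $[x-t,x+t]$ lies in one cell $[i/m,(i+1)/m]$. Give the predictions $x-t,x,x+t$ probabilities $1/4,1/2,1/4$ and conditional outcome means $x+\theta,x-\theta,x+\theta$, where $\theta=\pm1/4$. For every function $u$,
$$\mathbb E[u(p)(y-x)]=\tfrac\theta4\big(u(x-t)-2u(x)+u(x+t)\big).$$
Each $\psi_j$ is affine on the cell. So every nonempty bin has $q_j=x$, which is within $1/m$ of $j/m$. Hence $\mathsf{SCDL}_m=0$ and $\mathsf{SCDL}\le1/m$. For the appropriate sign of $\theta$, swapping action $1$ to action $0$ gains at least
$$\tfrac1{16}\,|r(x-t)-2r(x)+r(x+t)|-|x-1/3|.\tag{3}$$
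Let $c>0$ be a small constant. There are three cases.

- **$\eta\le2/m$.** Take $t=1/(6m)$ and $x=1/3+t$. The three points lie in one cell because $3\nmid m$. The function $2s(z)-s(0)-s(2z)$ is positive and increasing for $z>0$, and $t/\eta\ge1/12$. So (3) is $\Omega(1)$.
- **$2/m<\eta\le cm^{-2/3}$.** Let $[x-t,x+t]$ be a whole cell inside $[1/3+\eta,1/3+2\eta]$. Since $s''$ is bounded away from zero on $[1,2]$, (3) is at least $\Omega((m\eta)^{-2})-2\eta$. This is $\Omega(m^{-2/3})$ for small $c$.
- **$\eta>cm^{-2/3}$.** Use instead the calibrated distribution with constant prediction $1/3+cm^{-2/3}$. Its SCDL is zero. The response takes the worse action with probability at least $s(-1)$, which costs $\Omega(m^{-2/3})$. ∎
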